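# RIGIDITY OF NONCOERCIVE EXISTENCE AND STABILITY FOR SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which semidefinite linear complementarity problems retain the existence and stability properties that hold on the nonnegative orthant without coercivity. For a copositive-plus transformation $L$ of the $n\times n$ symmetric matrices, the set of solvable data is closed if and only if $L\in\mathbf R_0$ or the null space of $L$ is, up to congruence, one of $n$ explicit subspaces. For monotone transformations we give a necessary and sufficient condition for closedness on every symmetric cone. We classify the self-adjoint copositive-plus transformations for which semidefinite feasibility implies solvability, and we show that deciding this property for monotone transformations is $\forall\mathbb R$-complete. Finally, for an arbitrary linear transformation, the semidefinite solution map is Hausdorff upper semicontinuous at all data, solvable or not, if and only if the homogeneous problem has no nonzero singular solution.

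**Key words:** Semidefinite linear complementarity problems, copositive-plus transformations, $\mathbf Q_0$-property, symmetric cones, error bounds.

## 1. INTRODUCTION

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $S^n_+$ be its positive semidefinite cone. Given a linear transformation $L\in\mathcal L(S^n)$ and $Q\in S^n$, the *semidefinite linear complementarity problem* asks for $X$ with
$$X\in S^n_+,\qquad Y=L(X)+Q\in S^n_+,\qquad \langle X,Y\rangle=0. \tag{SDLCP}$$
We keep $L$ fixed and write $\mathcal S(Q)$ for the solution set. The *kernel*, the set of solvable data and the set of feasible data are
$$\mathcal S_0=\mathcal S(0),\qquad \mathcal R=\{Q:\mathcal S(Q)\ne\emptyset\},\qquad \mathcal F=S^n_+-L(S^n_+).$$
One writes $L\in\mathbf R_0$ in the coercive case $\mathcal S_0=\{0\}$, and $L\in\mathbf Q_0$ if $\mathcal R=\mathcal F$. The transformation $L$ is *monotone* if $\langle L(X),X\rangle\ge0$ on $S^n$, and *copositive* if this holds on $S^n_+$. It is *copositive-plus* if, moreover, equality at $X\in S^n_+$ forces $(L+L^\top)(X)=0$. Monotone transformations are copositive-plus.

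On the nonnegative orthant, three basic facts require no coercivity.

1. Copositive-plus matrices belong to $\mathbf Q_0$ (Lemke [8]; see also [2]).
2. For these matrices, $\mathcal R$ is the dual cone $\mathcal S_0^+$ of the kernel. Gowda and Pang [5] proved $\mathcal S_0^+\subseteq\mathcal R$ for a much larger class.
3. For every matrix, the solution map is locally upper Lipschitz at all data (Robinson [17]), and a local error bound holds (see also [10]).

López, López and Ramírez [9] proposed an asymptotic analysis for carrying the noncoercive theory over to (SDLCP). They obtained upper semicontinuity for $L\in\mathbf R_0$ and stated analogues of the first two facts [9, Theorems 5.6 and 5.1(a)]. These two statements fail in the cited version. Take
$$L(X)=\begin{pmatrix}x_{11}&x_{12}\\x_{12}&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
This $L$ is self-adjoint and monotone, and $Q\in\mathcal S_0^+$. The feasible matrices are the $X\in S^2_+$ with $x_{12}=-1$, and each has $\langle X,Y\rangle=x_{11}^2>0$. The faulty step is [9, Lemma 3.4(c)], which infers the orthogonality of two matrices from their eigenvalues alone. The question behind [9] therefore remains: for which $L$ does the noncoercive theory hold?

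Gowda and Seidman [6] gave sufficient conditions for Lemke's theorem on general cones. They also showed that, in finite dimension, only polyhedral cones satisfy it for all copositive-plus transformations. Malik and Mohan [12] studied the closedness of semidefinite complementary cones. Pataki [13, 15] characterized the closed linear images of $S^n_+$; see also [7]. His results apply to $\mathcal F$, whereas $\mathcal R$ is a union of a continuum of linear images of faces. Recently, Sivakumar [21] settled the $\mathbf Q_0$-property for $X\mapsto AXA^\top$ with $A$ of rank one. We know of no earlier classification for the classes considered here. Our results are the following.

- For copositive-plus $L$, the second fact holds if and only if $L\in\mathbf R_0$ or, after a congruence, $\operatorname{Ker}L$ consists of all matrices whose leading $m\times m$ block is scalar, for some $1\le m\le n$ (Theorem 5.2). This follows from a criterion that, for monotone $L$, is exact on every symmetric cone (Theorem 5.1).
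- For self-adjoint copositive-plus $L$, the first fact holds if and only if $\operatorname{Ker}L$ has an explicit normal form (Theorem 5.4). For monotone $L$, deciding it is $\forall\mathbb R$-complete, even when $L-L^\top$ has rank two (Theorem 5.6).
- For arbitrary $L$, the third fact holds with some modulus of continuity at every $Q$, solvable or not, if and only if $\mathcal S_0$ contains no nonzero singular matrix. The modulus can then be taken Hölderian (Theorem 5.7).

The idea of comparing the tangent space of a face with its linear span comes from Pataki's work [13, 15]. Here the comparison is made at every point of the kernel, in both variables at once.

Section 2 collects preliminaries. Section 3 analyzes the problem along the directions of its kernel. Section 4 classifies the subspaces of $S^n$ that arise from this analysis. Section 5 contains the main existence and stability results.

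## 2. PRELIMINARIES

### 2.1. Notation and basic results on cones

Let $E$ be a Euclidean space and let $K\subset E$ be a *proper* cone, that is, closed, convex, pointed and with nonempty interior. We write $C^+$ for the dual cone of $C$, $\operatorname{ri}C$ for its relative interior, and $\mathbb B$ for the closed unit ball. For a closed convex cone $C$, put
$$\mathcal S(L,C,q)=\{x\in C: Lx+q\in C^+,\ \langle Lx+q,x\rangle=0\}.$$
The notions of Section 1 carry over, with $\mathcal S(q)=\mathcal S(L,K,q)$ and $\mathcal F=K^+-L(K)$.

For $x\in K$ define
$$T(x)=(K^+\cap x^\perp)^\perp,\qquad F(x)=K\cap T(x),\qquad \Lambda(x)=\operatorname{span}F(x).$$
Thus $F(x)$ is the smallest exposed face containing $x$, and $T(x)$ is its tangent space. Exchanging $K$ and $K^+$ defines $T^+(y)$, $F^+(y)$ and $\Lambda^+(y)$ for $y\in K^+$. For $K=S^n_+$,
$$T(V)=\{X:z^\top Xz=0\ \ \forall z\in\operatorname{Ker}V\},\qquad \Lambda(V)=\{X:Xz=0\ \ \forall z\in\operatorname{Ker}V\}. \tag{2.1}$$

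The cone $K$ is *nice* if the dual cone of each face $G$ equals $K^++G^\perp$. Polyhedral cones and products of nice cones are nice. Every face of a nice cone is exposed [14, Theorem 3]. The next proposition follows from this fact and the definitions.

**Proposition 2.1.** *Let $x\in K$. The following statements and their counterparts for $K^+$ hold.*

(a) *$T(x)\subseteq\operatorname{cl}(K+\mathbb Rx)$, and $F(x)=K\cap(y^\circ)^\perp$ for every $y^\circ\in\operatorname{ri}(K^+\cap x^\perp)$. If $u\in K$ and $x-\varepsilon u\in K$ for some $\varepsilon>0$, then $u\in F(x)$.*

(b) *If $K$ and $K^+$ are nice, then $(K^+\cap x^\perp)^+=K+T(x)$, the dual cone of $F(x)$ is $K^++\Lambda(x)^\perp$, and $x\in\operatorname{ri}F(x)$.*

**Definition 2.2.** A proper cone $K$ is *curved* if $K$ and $K^+$ are nice, $T(x)\neq\Lambda(x)$ at every nonzero boundary point of $K$, and $T^+(y)\ne\Lambda^+(y)$ at every nonzero boundary point of $K^+$.

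The half-line is vacuously curved, and $S^n_+$ is curved. More generally, every irreducible symmetric cone is curved. Indeed, the orthogonal projection onto the span of a face maps the cone onto that face, which gives niceness, and $T(x)/\Lambda(x)$ is a nonzero Peirce $\frac12$-space at each nonzero boundary point [4, Chapter IV]. The $p$-cones of dimension at least three, $1<p<\infty$, are also curved: there $T(x)$ is a hyperplane and $\Lambda(x)$ is a line.

### 2.2. Copositive-plus transformations

We start with a standard existence result (cf. [3, 6]).

**Lemma 2.3.** *Let $L$ be copositive on a closed convex cone $C$. If $\langle q,u\rangle>0$ for every nonzero $u\in\mathcal S(L,C,0)$, then $\mathcal S(L,C,q)\ne\emptyset$.*

*Proof.* Let $\varepsilon>0$ and $r>\|q\|/\varepsilon$. By the Hartman–Stampacchia theorem, the variational inequality for $x\mapsto Lx+\varepsilon x+q$ on $C\cap r\mathbb B$ has a solution $x_\varepsilon$. Testing with $0$ gives $\varepsilon\|x_\varepsilon\|^2\le-\langle q,x_\varepsilon\rangle$. Hence $\|x_\varepsilon\|<r$, and so $x_\varepsilon\in\mathcal S(L+\varepsilon I,C,q)$. If $x_\varepsilon$ were unbounded as $\varepsilon\downarrow0$, normalization would give a unit vector $u\in\mathcal S(L,C,0)$ with $\langle q,u\rangle\le0$. Thus $x_\varepsilon$ has a cluster point, which is a solution. $\square$

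Throughout the paper, $\mathcal Z=\operatorname{Ker}(L+L^\top)$.

**Lemma 2.4.** *Let $L$ be copositive-plus on $K$, let $v\in\mathcal S_0$, and put $w=Lv$.*

(a) *$\mathcal S_0=\{u\in K\cap\mathcal Z:Lu\in K^+\}=\mathcal F^+$. Both $L(T(v))$ and $T^+(w)$ are orthogonal to $\mathcal S_0$.*

(b) *If $x\in K$, $y=Lx+q\in K^+$ and $\langle q,v\rangle=0$, then $y\perp T(v)$ and $x\perp T^+(w)$.*

(c) *$\langle Ld,d\rangle\ge0$ for $d\in K+T(v)$. If $d\in T(v)$ and $\langle Ld,d\rangle=0$, then $d\in\mathcal Z$.*

(d) *If $g\in T(v)$, $y^\circ\in\operatorname{ri}(K^+\cap v^\perp)$ and $y^\circ-Lg\in\mathcal R$, then $g\in\mathcal Z+\Lambda(v)$.*

*Proof.* (a): The first equality follows from the definition of copositive-plus. Next, $\mathcal F^+=\{u\in K:-L^\top u\in K^+\}$. Each such $u$ has $\langle Lu,u\rangle\le0$ and hence lies in $\mathcal Z$, which gives the second equality. For $u\in\mathcal S_0$ we have $0\le\langle Lu,v\rangle=-\langle u,w\rangle\le0$. Thus $u\perp T^+(w)$ and $L^\top u=-Lu\perp T(v)$.

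(b): We have $\langle y,v\rangle+\langle x,w\rangle=\langle q,v\rangle=0$, and both terms are nonnegative.

(c): The form $\langle Ld,d\rangle$ is unchanged when a multiple of $v$ is added to $d$. It is therefore nonnegative on $\operatorname{cl}(K+\mathbb Rv)\supseteq K+T(v)$. If it vanishes at $d\in T(v)$, then $\langle Lx,x\rangle+t\langle(L+L^\top)d,x\rangle\ge0$ for all $x\in K$ and $t\in\mathbb R$. Hence $d\in\mathcal Z$.

(d): Let $x$ be a solution for $q=y^\circ-Lg$, and put $y=Lx+q$ and $d=x-g$. By (a), (b) and (c),
$$0\le\langle Ld,d\rangle=\langle y-y^\circ,x-g\rangle=-\langle y^\circ,x\rangle .$$
So $x\in F(v)$ and $d\in T(v)$. By (c), $d\in\mathcal Z$. $\square$

For copositive-plus $L$, these lemmas give $\operatorname{int}\mathcal S_0^+\subseteq\mathcal R\subseteq\mathcal F\subseteq\mathcal S_0^+$. Since $\mathcal S_0$ is pointed,
$$\mathcal R\text{ is closed}\iff\mathcal S_0^+\subseteq\mathcal R\iff\mathcal R=\mathcal S_0^+. \tag{2.2}$$

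## 3. ASYMPTOTIC ANALYSIS ALONG THE KERNEL

For bounded data, solutions can escape to infinity only in directions of $\mathcal S_0$. The following condition on a subspace $M\subseteq E$ says that $M$ supplies all the tangent directions there:
$$\begin{gathered}\text{for all }v\in\mathcal S_0,\ g\in T(v),\ h\in T^+(Lv)\text{ there is }d\in M\text{ such that}\\ d-g\in\Lambda(v)\quad\text{and}\quad Ld-h\in\Lambda^+(Lv).\end{gathered}\tag{$\mathrm T_M$}$$
On a polyhedral cone it always holds, with $d=0$.

### 3.1. A sufficient condition for solvability

**Proposition 3.1.** *Let $K$ and $K^+$ be nice and let $L$ be copositive-plus. Suppose that $\mathcal S_0\subseteq M\subseteq\mathcal Z$ and that $(\mathrm T_M)$ holds. Then $\mathcal F+M^\perp\subseteq\mathcal R$. If $M=\operatorname{span}\mathcal S_0$, then $\mathcal R=\mathcal S_0^+$.*

*Proof.* A vector $q$ lies in $\mathcal F+M^\perp$ exactly when there are $x^*\in K$ and $y^*\in K^+$ with
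$$\langle q,u\rangle=\langle y^*,u\rangle+\langle x^*,Lu\rangle\qquad\text{for all }u\in M. \tag{3.1}$$
Fix such a $q$; it lies in $\mathcal S_0^+$. Choose $v\in\operatorname{ri}(\mathcal S_0\cap q^\perp)$, and put $w=Lv$ and
$$M_v=\{d\in M:d\in T(v),\ Ld\in T^+(w)\}.$$
Taking $u=v$ in (3.1) gives $y^*\perp v$ and $x^*\perp w$, so $q\perp M_v$. Proposition 2.1(a) gives $\mathcal S_0\cap q^\perp\subseteq M_v$.

Since $T(v)\perp w$, the cone
$$K_1=(K\cap w^\perp)+T(v)=(K+T(v))\cap w^\perp$$
is closed. Its dual satisfies $K_1^+\subseteq(K\cap w^\perp)^+=K^++T^+(w)$. Moreover, $F(v)\subseteq K\cap w^\perp$, so $\Lambda(v)\perp T^+(w)$. Likewise $\Lambda^+(w)\perp T(v)$. For $g,h,d$ as in $(\mathrm T_M)$ it follows that $\langle g,h\rangle=\langle d,Ld\rangle=0$. Therefore $T^+(w)\perp K_1$.

We claim that for all $x\in K_1$ and $y\in K_1^+$ there is $d\in M_v$ with
$$x+d\in K,\qquad y+Ld\in K^+,\qquad\langle x+d,y+Ld\rangle=\langle x,y\rangle. \tag{3.2}$$
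Write $x=x_1-g$ and $y=y_1-h$ with $x_1\in K$, $y_1\in K^+$, $g\in T(v)$ and $h\in T^+(w)$. Take $d$ from $(\mathrm T_M)$ and add a large multiple of $v$ to it. Then $d\in M_v$, $d-g\in F(v)$ and $Ld-h\in F^+(w)$, which gives the two inclusions. The equality holds because $\pm d\in K_1$ and $Ld\perp K_1$.

Put $C=K_1\cap M_v^\perp$, so that $K_1=C+M_v$. Let $p\in\{0,q\}$ and $x\in\mathcal S(L,C,p)$. For $e\in M_v$ we have $\langle Lx+p,e\rangle=-\langle x,Le\rangle=0$. Hence $Lx+p\in K_1^+$, and (3.2) yields
$$\mathcal S(L,C,p)\subseteq\mathcal S(p)+M_v. \tag{3.3}$$
In particular, $\langle q,u\rangle\ge0$ for $u\in\mathcal S(L,C,0)$. Equality forces $u\in(\mathcal S_0\cap q^\perp)+M_v=M_v$, and so $u=0$. Since $L$ is copositive on $C$ by Lemma 2.4(c), Lemma 2.3 and (3.3) give $q\in\mathcal R$.

Finally, let $M=\operatorname{span}\mathcal S_0$, $q\in\mathcal S_0^+$ and $\bar v\in\operatorname{ri}\mathcal S_0$. The map $u\mapsto(u,Lu)$ sends $M$ into the span of $G=F(\bar v)\times F^+(L\bar v)$, and it sends $\bar v$ into $\operatorname{ri}G$. The preimage of $G$ in $M$ is $\mathcal S_0$. By conic duality [18, Corollary 16.3.2], (3.1) holds for some $(y^*,x^*)\in G^+$. By Proposition 2.1(b) we may take $y^*\in K^+$ and $x^*\in K$. Thus $q\in\mathcal R$. $\square$

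### 3.2. Consequences of closedness

In this subsection $L$ is copositive-plus, $\mathcal R$ is closed, and $M=\operatorname{span}\mathcal S_0$. By (2.2), every $q\in\mathcal S_0^+$ is solvable.

**Lemma 3.2.** *Let $v\in\mathcal S_0$ and $d\in\mathcal Z$. If $d\in K+T(v)$ and $Ld\in K^++T^+(Lv)$, then $d\in M$.*

*Proof.* Each $p\in M^\perp$ can be written as $p=y-Lx$ with $x\in K$ and $y\in K^+$. By Lemma 2.4(b), $\langle p,d\rangle=\langle y,d\rangle+\langle x,Ld\rangle\ge0$. Applying this to $-p$ as well gives $d\perp M^\perp$. $\square$

The next result holds on every proper cone.

**Proposition 3.3.** *If $v\in\operatorname{ri}\mathcal S_0$ and $w=Lv$, then $T(v)=\Lambda(v)$ and $T^+(w)=\Lambda^+(w)$.*

*Proof.* Proposition 2.1(a) gives $M\subseteq\Lambda(v)$ and $L(M)\subseteq\Lambda^+(w)$.

Let $g\in T(v)$. By Lemma 2.4(a), the vector $y^\circ-Lg$ of Lemma 2.4(d) lies in $\mathcal S_0^+$. After changing $g$ by an element of $\Lambda(v)$, we may therefore assume $g\in\mathcal Z$. Let $x$ be a solution for $q=Lg\in M^\perp$, and put $y=L(x+g)$. By Lemma 2.4(b),
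$$\langle Lx,x\rangle=\langle y,x+g\rangle=0,$$
so $x\in\mathcal Z$. Lemma 3.2 gives $x+g\in M\subseteq\Lambda(v)$. Hence $x\in K\cap T(v)=F(v)$, and $g\in\Lambda(v)$.

Let $h\in T^+(w)\subseteq M^\perp$, let $x$ be a solution for $q=h$, and put $y=Lx+h$. Then $\langle Lx,x\rangle=-\langle h,x\rangle=0$, so $x\in\mathcal Z$. Lemma 3.2 gives $x\in M$, and so $Lx\in\Lambda^+(w)$. Hence $y\in K^+\cap T^+(w)=F^+(w)$, and $h\in\Lambda^+(w)$. $\square$

**Proposition 3.4.** *Let $K$ be a product of $r$ curved cones. If $L$ is monotone or $r=1$, then $(\mathrm T_M)$ holds.*

*Proof.* Take $\bar v\in\operatorname{ri}\mathcal S_0$, and let $J$ be the set of blocks in which $L\bar v$ is nonzero. By Proposition 3.3, these blocks of $L\bar v$ are interior points, so $\bar v$ vanishes on them. In particular, $J=\emptyset$ if $r=1$. Let $\pi$ be the projection onto the blocks in $J$, and let $\pi'=I-\pi$. Then
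$$\pi u=0\quad\text{and}\quad\pi'Lu=0\qquad\text{for all }u\in M. \tag{3.4}$$

Fix $v\in\mathcal S_0$, $w=Lv$, $g\in T(v)$ and $h\in T^+(w)$. Tangent spaces are computed blockwise, so (3.4) gives $\pi g=0$ and $\pi'h=0$. Choose
$$x^\circ\in\pi\big(\operatorname{ri}(K\cap w^\perp)\big),\qquad y^\circ\in\pi'\big(\operatorname{ri}(K^+\cap v^\perp)\big).$$
Then $x^\circ\in K\cap w^\perp$, $y^\circ\in K^+\cap v^\perp$ and $\langle x^\circ,y^\circ\rangle=0$. For $t>0$, the vector
$$q_t=y^\circ-th-L(x^\circ-tg)$$
lies in $\mathcal S_0^+\cap v^\perp$ by Lemma 2.4(a). Let $x_t\in\mathcal S(q_t)$, $y_t=Lx_t+q_t$ and $d_t=x_t-x^\circ+tg$. Then $Ld_t=y_t-y^\circ+th$, and Lemma 2.4(b) gives
$$\langle Ld_t,d_t\rangle=-\langle x_t,y^\circ\rangle-\langle x^\circ,y_t\rangle .$$
The left side is nonnegative. This is clear if $L$ is monotone. If $J=\emptyset$, then $x^\circ=0$ and Lemma 2.4(c) applies. So all three terms vanish, and
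$$\pi'x_t\in F(v),\qquad\pi y_t\in F^+(w),\qquad d_t\in\mathcal Z. \tag{3.5}$$
When $J=\emptyset$, the last inclusion follows from Lemma 2.4(c), since then $d_t\in T(v)$.

Consider the subspace and the linear map
$$D=\{d\in\mathcal Z:\pi'd\in T(v),\ \pi Ld\in T^+(w)\},\qquad\rho(d)=(\pi d,\pi'Ld).$$
By Lemma 3.2 and (3.4), $\rho(D)\cap(K\times K^+)=\{0\}$. Every translate of $\rho(D)$ therefore meets $K\times K^+$ in a bounded set. Now $d_t\in D$ and $\rho(d_t)+(x^\circ,y^\circ)=(\pi x_t,\pi'y_t)\in K\times K^+$. Hence $\rho(d_t)$ is bounded. Let $t\to\infty$ in
$$t^{-1}(d_t,Ld_t)-t^{-1}(\pi'x_t,\pi y_t)=(g,h)+t^{-1}\rho(d_t).$$
By (3.5), the left side lies in the subspace $\{(d,Ld):d\in D\}+\Lambda(v)\times\Lambda^+(w)$, and so does the limit $(g,h)$. Thus some $d\in D$ satisfies $d-g\in\Lambda(v)$ and $Ld-h\in\Lambda^+(w)$. By Lemma 3.2, $d\in M$. $\square$

### 3.3. Escape along a singular matrix

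We return to $K=S^n_+$ and drop every sign assumption on $L$.

**Proposition 3.5.** *Let $L\in\mathcal L(S^n)$, and suppose that $\mathcal S_0$ contains a nonzero singular matrix. Then there are $Q\in S^n$, matrices $Q_s\to Q$ as $s\downarrow0$, and solutions $X_s\in\mathcal S(Q_s)$ such that*
$$\liminf_{s\downarrow0}\operatorname{dist}(X_s,\mathcal S(Q))>0,$$
*where the distance to the empty set is $+\infty$.*

*Proof.* Let $V\in\mathcal S_0$ have rank $a$ with $0<a<n$, and put $b=n-a$. In a suitable orthonormal basis, $V=\operatorname{Diag}(V_1,0)$ and $W=L(V)=\operatorname{Diag}(0,W_2)$ with $V_1\succ0$ and $W_2\succeq0$. For $u=(A,P,B)\in S^a\times\mathbb R^{b\times a}\times S^b$ and $s>0$ define
$$X(s,u)=\begin{pmatrix}I\\sP\end{pmatrix}\Big(\frac{V_1}s+A\Big)\begin{pmatrix}I\\sP\end{pmatrix}^{\!\top},\qquad
Y(s,u)=\begin{pmatrix}-sP^\top\\I\end{pmatrix}\Big(\frac{W_2}s+B\Big)\begin{pmatrix}-sP^\top\\I\end{pmatrix}^{\!\top}.$$
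Then $X(s,u)Y(s,u)=0$. Put $Q(s,u)=Y(s,u)-L(X(s,u))$. The poles $W/s$ and $L(V)/s$ cancel, so $Q(s,u)$ is a polynomial in $(s,u)$. At $s=0$,
$$Q(0,u)=\begin{pmatrix}0&-P^\top W_2\\-W_2P&B\end{pmatrix}-L\begin{pmatrix}A&V_1P^\top\\PV_1&0\end{pmatrix}.$$
This is a linear map between spaces of equal dimension, and it vanishes at $(V_1,0,W_2)\neq0$. Hence some nonzero $D\in S^n$ is orthogonal to its range.

The polynomial $\langle D,Q(s,u)\rangle$ is not identically zero. Indeed, for $s=1$ and $A=-V_1$, the values of $Q(s,u)$ include every $zz^\top$ for which the last $b$ entries of $z$ are not all zero, and these matrices span $S^n$. We may therefore write
$$\langle D,Q(s,u)\rangle=s^j\psi(s,u),$$
where $\psi$ is a polynomial and $\psi(0,\cdot)\not\equiv0$. Choose $\bar u=(\bar A,\bar P,\bar B)$ with $\bar B\succ0$ and $\psi(0,\bar u)\ne0$. Put $Q=Q(0,\bar u)$, $Q_s=Q(s,\bar u)$ and $X_s=X(s,\bar u)$. For small $s$ we have $X_s\in\mathcal S(Q_s)$.

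Suppose that $s_k\downarrow0$, $X^k\in\mathcal S(Q)$ and $X^k-X_{s_k}\to0$. Then $Y^k=L(X^k)+Q$ satisfies $Y^k-Y(s_k,\bar u)\to0$. For large $k$ define $u_k=(A_k,P_k,B_k)$ through the blocks
$$X^k_{11}=V_1/s_k+A_k,\qquad X^k_{21}=P_k(V_1+s_kA_k),\qquad Y^k_{22}=W_2/s_k+B_k .$$
Then $u_k\to\bar u$, so $X^k_{11}$ and $Y^k_{22}$ are eventually positive definite. Since $X^kY^k=0$, the ranks of $X^k$ and $Y^k$ are exactly $a$ and $b$. The Schur complement of $X^k_{11}$ vanishes, so $X^k=X(s_k,u_k)$. The range of $Y^k$ is $\operatorname{Ker}X^k$, so $Y^k=Y(s_k,u_k)$. Consequently
$$s_k^j\,\psi(s_k,u_k)=\langle D,Q\rangle=0 .$$
Dividing by $s_k^j$ and passing to the limit gives $\psi(0,\bar u)=0$, a contradiction. $\square$

## 4. TANGENTIAL SUBSPACES OF SYMMETRIC MATRICES

**Definition 4.1.** A subspace $N\subseteq S^n$ is *tangential* if $T(V)\subseteq N+\Lambda(V)$ for every $V\in N\cap S^n_+$.

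Regard matrices as bilinear forms and put $\beta=\operatorname{Ker}V$. By (2.1), the condition says that every symmetric form vanishing on $\beta\times\beta$ agrees on $\beta\times\mathbb R^n$ with a member of $N$.

**Lemma 4.2.** *Let $U\in\mathbb R^{n\times m}$ have rank $m$, let $N_0\subseteq S^m$ be a subspace, and let $N=\{X:U^\top XU\in N_0\}$. Then $N$ is tangential if and only if $N_0$ is.*

*Proof.* Identify $X\mapsto U^\top XU$ with the restriction of forms to the range $\mathcal U$ of $U$.

Let $N$ be tangential, let $V_0\in N_0$ be positive semidefinite, and let $H_0\in T(V_0)$. On $\mathcal U\oplus\mathcal U^\perp$, apply the condition at $V_0\oplus I\in N$ to $H_0\oplus0$. Restricting to $\mathcal U$ gives the condition for $N_0$.

Conversely, let $N_0$ be tangential, $V\in N\cap S^n_+$, $\beta=\operatorname{Ker}V$ and $H\in T(V)$. The restriction of $V$ has kernel $\beta_0=\beta\cap\mathcal U$. So there is $X_0\in N_0$ such that $X_0-H|_{\mathcal U}$ descends to a form on $\mathcal U/\beta_0\subseteq\mathbb R^n/\beta$. Extend this form to $\mathbb R^n/\beta$ and pull it back to $H'\in\Lambda(V)$. Then $H+H'$ restricts to $X_0$, so it lies in $N$. $\square$

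**Lemma 4.3.** *If $N$ is tangential and $\dim(N\cap S^n_+)\ge2$, then $N$ contains a matrix of rank one.*

*Proof.* Choose $W\in N\cap S^n_+$ of least rank subject to $\dim(N\cap\Lambda(W))\ge2$. The space $N\cap\Lambda(W)$ is tangential as a space of forms on the range of $W$, because $\Lambda(V)\subseteq\Lambda(W)$ for each of its positive semidefinite members $V$. We may thus assume $W\succ0$, so that $n\ge2$ and $\dim N\ge2$.

Call the nonzero singular members of $N\cap S^n_+$ *boundary matrices*. They exist, and by the choice of $W$ each of them satisfies
$$N\cap\Lambda(V)=\mathbb RV. \tag{4.1}$$

Let $V$ be a boundary matrix of rank $a$, and use blocks adapted to its range and kernel. By tangentiality, members of $N\cap T(V)$ have arbitrary off-diagonal blocks. With (4.1) this gives $\dim(N\cap T(V))=1+a(n-a)$.

The lower diagonal blocks of the members of $N$ form a space containing $W_{22}\succ0$. If this space had dimension at least two, it would contain a nonzero singular $B\succeq0$. Take a member of $N$ with lower block $B$, cancel its off-diagonal block using $N\cap T(V)$, and add a large multiple of $V$. The result is a boundary matrix $V'$ with $V\in\Lambda(V')\setminus\mathbb RV'$, contrary to (4.1). Hence
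$$\dim N=2+a(n-a). \tag{4.2}$$

Next, $N$ contains a matrix $X$ with $X_{11}\succ0$, $\operatorname{rank}X_{21}=1$ and $X_{22}=0$. By the Schur complement, $X$ has exactly one negative eigenvalue. So the least eigenvalue $\lambda$ of $W^{-1/2}XW^{-1/2}$ is simple, and $X-\lambda W$ is a boundary matrix of rank $n-1$. By (4.2), $\dim N=n+1$, and every boundary matrix has rank $1$ or $n-1$.

Suppose that none has rank one. Then $n\ge3$ and all have rank $n-1$. Those of trace one form the relative boundary of an $n$-dimensional compact convex set, hence a topological $(n-1)$-sphere. The map $V\mapsto\operatorname{Ker}V$ from this sphere to $\mathbb{RP}^{n-1}$ is continuous, and it is injective by (4.1). By invariance of domain and compactness it is a homeomorphism. This is impossible for $n\ge3$, because the sphere is simply connected and $\mathbb{RP}^{n-1}$ is not. $\square$

**Proposition 4.4.** *A subspace $N\subseteq S^n$ is tangential if and only if there are $U\in\mathbb R^{n\times m}$ of rank $m\geq1$, a subspace $N_0\subseteq S^m$ and a matrix $V\in S^m_+$, possibly zero, such that*
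$$N=\{X:U^\top XU\in N_0\},\qquad N_0\cap S^m_+=\mathbb R_+V,\qquad T(V)\subseteq N_0+\Lambda(V). \tag{4.3}$$
*In particular, the tangential subspaces that contain a positive definite matrix are exactly the spaces*
$$N_U=\{X\in S^n:U^\top XU\in\mathbb RI_m\},\qquad U\in\mathbb R^{n\times m},\quad\operatorname{rank}U=m\in\{1,\dots,n\}. \tag{4.4}$$

*Proof.* Lemma 4.2 shows that (4.3) is sufficient. For necessity we use induction on $n$. If $\dim(N\cap S^n_+)\le1$, take $U=I$; this covers $n=1$. Otherwise $N$ contains some $zz^\top\neq0$ by Lemma 4.3, and so $T(zz^\top)\subseteq N+\mathbb Rzz^\top=N$. The space $T(zz^\top)$ is the kernel of restriction to $z^\perp$. Hence $N$ is the preimage of a subspace of $S^{n-1}$. That subspace is tangential by Lemma 4.2, and the induction hypothesis applies.

If $N$ contains a positive definite matrix, so does $N_0$. Then $N_0$ is spanned by $N_0\cap S^m_+$, so $N_0=\mathbb RV$ with $V\succ0$. Replacing $U$ by $UV^{-1/2}$ gives (4.4). Conversely, each $N_U$ has the form (4.3) and contains a positive definite matrix. $\square$

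## 5. MAIN RESULTS

### 5.1. Existence results

**Theorem 5.1.** *Suppose that $L$ is monotone and $K$ is a product of curved cones (for instance, any symmetric cone), or that $L$ is copositive-plus and $K$ is curved. The following statements are equivalent:*

(a) *$\mathcal S(q)\ne\emptyset$ for every $q\in\mathcal S_0^+$;*

(b) *$\mathcal R$ is closed;*

(c) *$(\mathrm T_M)$ holds for $M=\operatorname{span}\mathcal S_0$.*

*Proof.* (a)$\Leftrightarrow$(b) is (2.2), (b)$\Rightarrow$(c) is Proposition 3.4, and (c)$\Rightarrow$(a) is Proposition 3.1. $\square$

On the orthant, (c) is automatic, and Proposition 3.1 reduces to Lemke's theorem. On $S^n_+$, condition (c) leaves only $n$ noncoercive null spaces up to congruence.

**Theorem 5.2.** *Let $L\in\mathcal L(S^n)$ be copositive-plus. The following statements are equivalent:*

(a) *$\mathcal S(Q)\neq\emptyset$ for every $Q\in\mathcal S_0^+$;*

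(b) *$\mathcal R$ is closed;*

(c) *either $L\in\mathbf R_0$, or $\operatorname{Ker}L=\{X:U^\top XU\in\mathbb RI_m\}$ for some $U\in\mathbb R^{n\times m}$ of rank $m$, with $1\le m\le n$.*

*Proof.* If $L\in\mathbf R_0$, all three statements hold by Lemma 2.3. Let $L\notin\mathbf R_0$. By (2.2), (a) and (b) are equivalent. Each of (b) and (c) implies that $\mathcal S_0$ contains a positive definite matrix $\bar V$; for (b) this follows from Proposition 3.3. So we may assume that such a $\bar V$ exists.

Then $L(\bar V)=0$. For $V\in\mathcal S_0$ we get $\langle L(V),\bar V\rangle=-\langle V,L(\bar V)\rangle=0$, so $L(V)=0$. Thus $\mathcal S_0=\operatorname{Ker}L\cap S^n_+$ and $\operatorname{span}\mathcal S_0=\operatorname{Ker}L$. Since $T^+(0)=\{0\}$, condition (c) of Theorem 5.1 says that $\operatorname{Ker}L$ is tangential. Proposition 4.4 completes the proof. $\square$

**Remark 5.3.** (1) The case $m=1$ is $L=0$. The case $m=n$ is a null space spanned by a positive definite matrix. An invertible copositive-plus $L$ satisfies (a) only if $L\in\mathbf R_0$.

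(2) The same reduction applies to a $p$-cone of dimension at least three, $1<p<\infty$. If $\operatorname{Ker}L$ contains an interior point and a nonzero boundary point $v$, then $T(v)\subseteq\operatorname{Ker}L$ forces $L=0$. So, for copositive-plus $L$, the set $\mathcal R$ is closed exactly when $L\in\mathbf R_0$, or $\operatorname{Ker}L$ is spanned by an interior point, or $L=0$.

We turn to the weaker requirement that feasibility imply solvability.

**Theorem 5.4.** *Let $K$ and $K^+$ be nice. Let $L$ be copositive-plus with $\operatorname{Ker}(L+L^\top)=\operatorname{Ker}L$, as is the case when $L$ is self-adjoint. Then $L\in\mathbf Q_0$ if and only if*
$$T(v)\subseteq\operatorname{Ker}L+\Lambda(v)\qquad\text{for all }v\in K\cap\operatorname{Ker}L. \tag{5.1}$$
*For $K=S^n_+$, this holds if and only if $\operatorname{Ker}L$ has the form (4.3).*

*Proof.* Here $\mathcal S_0=K\cap\operatorname{Ker}L$, and (5.1) is $(\mathrm T_M)$ for $M=\operatorname{Ker}L=\mathcal Z$. Proposition 3.1 shows that it is sufficient.

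Let $L\in\mathbf Q_0$, $v\in\mathcal S_0$, $T=T(v)$, $g\in T$ and $y^\circ\in\operatorname{ri}(K^+\cap v^\perp)$. By Lemma 2.4(d), it suffices to show that $q=y^\circ-Lg$ is feasible.

First, $L(E)\subseteq L(T)+T^\perp$. Indeed, a vector $d$ orthogonal to the right side lies in $T$ and satisfies $\langle Ld,d\rangle=0$. By Lemma 2.4(c), $d\in\mathcal Z=\operatorname{Ker}L$, and so $L^\top d=0$.

Hence there is $x_1\in\operatorname{int}K+T$ with $Lx_1\in T^\perp=\operatorname{span}(K^+\cap v^\perp)$. For small $\varepsilon>0$ we have $y^\circ+\varepsilon Lx_1\in K^+$. The point $g+\varepsilon x_1$ is interior to $\operatorname{cl}(K+\mathbb Rv)$, so it lies in the convex set $K+\mathbb Rv$. Thus $x=g+\varepsilon x_1+tv\in K$ for some $t$, and $Lx+q=y^\circ+\varepsilon Lx_1\in K^+$.

The last assertion is Proposition 4.4. $\square$

The case $m=1$, $N_0=\{0\}$ recovers the positive result [21, Theorem 4.3]. We also obtain an exact attainment theorem of Frank–Wolfe type.

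**Corollary 5.5.** *Let $\mathcal A:S^n\to\mathbb R^k$ be linear. The function $\frac12\|\mathcal A(X)-c\|^2+\langle C,X\rangle$ attains its infimum on $S^n_+$ for all $c\in\mathbb R^k$ and all $C\in S^n_+$ if and only if $\operatorname{Ker}\mathcal A$ has the form (4.3).*

*Proof.* The minimizers are the solutions of (SDLCP) for $L=\mathcal A^\top\mathcal A$ and $Q=C-\mathcal A^\top c$. These $Q$ fill $\mathcal F+(\operatorname{Ker}L)^\perp$. Necessity follows from Theorem 5.4, and sufficiency from Propositions 3.1 and 4.4. $\square$

A skew part of rank two is enough to make the $\mathbf Q_0$-property hard to decide. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ of their complements contains co-NP. We use two known results.

- Deciding whether finitely many integer quadratic forms have a common nonzero real zero is $\exists\mathbb R$-complete ([19, Corollary 3.10]; see [20, (A6)] for degree two).
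- Every linear matrix inequality has an explicit alternative semidefinite system of polynomial size, with coefficients affine in the original data, that is feasible exactly when the original is infeasible (Ramana [16]).

**Theorem 5.6.** *Deciding whether a monotone $L\in\mathcal L(S^n)$ with rational coefficients belongs to $\mathbf Q_0$ is $\forall\mathbb R$-complete, where $n$ is part of the input. This remains true when $L-L^\top$ has rank two and $\mathcal S_0$ is a ray.*

*Proof. Membership.* In coordinates $\xi$ for $X$, write $\langle L(X),X\rangle=\xi^\top G\xi$ with $G\succeq0$ rational. Then $X\in\mathcal S(Q)$ if and only if
$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad\begin{pmatrix}G&G\xi\\\xi^\top G&-\langle Q,X\rangle\end{pmatrix}\succeq0 .$$
So $L\notin\mathbf Q_0$ if and only if there exist $Q$, a feasible point for $Q$, and a solution of Ramana's alternative system. Writing the semidefinite constraints as Gram factorizations gives an existential sentence of polynomial size.

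*A family of transformations.* Let $\mathcal P\subseteq\mathbb R^{b\times a}$ be a subspace, let $0\neq P_0\in\mathcal P$, and let $\Pi$ be the orthogonal projection onto $\mathcal P\cap P_0^\perp$. On $S^{a+b}$ define
$$L\begin{pmatrix}A&P^\top\\P&B\end{pmatrix}=\begin{pmatrix}A-\frac{\operatorname{tr}A}aI&R^\top\\R&B+2\langle P_0,P\rangle I\end{pmatrix},\qquad R=\Pi P-(\operatorname{tr}B)P_0 .$$
Then
$$\langle L(X),X\rangle=\Big\|A-\frac{\operatorname{tr}A}aI\Big\|^2+2\|\Pi P\|^2+\|B\|^2 .$$
So $L$ is monotone, $L-L^\top$ has rank two, and $\mathcal S_0=\mathbb R_+V$ with $V=\operatorname{Diag}(I_a,0)$. We claim that
$$L\in\mathbf Q_0\iff\text{every nonzero matrix in }\mathcal P\text{ has rank }b. \tag{5.2}$$

By Lemma 2.3, only feasible $Q$ with $\langle Q,V\rangle=0$ need to be considered. These are the matrices $Q=\operatorname{Diag}(0,C^\circ)-L(X^\circ)$ with $C^\circ\succeq0$ and $X^\circ\succeq0$. Let $A^\circ,P^\circ,B^\circ$ be the blocks of $X^\circ$. If $B^\circ=0$, then $X^\circ$ is a solution. Assume $B^\circ\ne0$.

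By Lemma 2.4(b), a matrix $X\succeq0$ is a solution if and only if, for some $\tau\in\mathbb R$,
$$A-A^\circ\in\mathbb RI,\qquad\Pi(P-P^\circ)=0,\qquad2\langle P_0,P-P^\circ\rangle=\tau, \tag{5.3}$$
$$\operatorname{tr}B=\operatorname{tr}B^\circ,\qquad C:=C^\circ+B-B^\circ+\tau I\succeq0,\qquad\langle B,C\rangle=0. \tag{5.4}$$
For $B\succeq0$, conditions (5.4) say that $B$ is the positive part of $B^\circ-C^\circ-\tau I$ and has trace $\operatorname{tr}B^\circ>0$. They have a unique solution $(\tau,B)$, and $B\neq0$. Conditions (5.3) then prescribe the orthogonal projection of $P$ onto $\mathcal P$. Any multiple of $I$ may be added to $A$. Hence a solution exists if and only if some $P$ with this projection has its range inside the range of $B$.

Suppose that every nonzero matrix in $\mathcal P$ has rank $b$, and take $z\ne0$ in the range of $B$. No nonzero member of $\mathcal P$ is orthogonal to all the matrices $zp^\top$, $p\in\mathbb R^a$. These matrices therefore project onto all of $\mathcal P$, and a solution exists.

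Conversely, let $0\ne P'\in\mathcal P$ and $z^\top P'=0$ with $\|z\|=1$. Take $B^\circ=I$ and $C^\circ=b(I-zz^\top)$, so that $\tau=1-b$ and $B=bzz^\top$. Any solution has $P=zp^\top$, and (5.3) gives
$$0=\langle P',P\rangle=\langle P',P^\circ\rangle+\frac{(1-b)\langle P',P_0\rangle}{2\|P_0\|^2}.$$
Choose $P^\circ$ violating this equation, and put $A^\circ=(P^\circ)^\top P^\circ$. Then $X^\circ\succeq0$, and $Q$ is feasible but not solvable. This proves (5.2).

*Reduction.* We use the bilinear encoding of quadratic equations that also appears in [11]. Let $H_1,\dots,H_k\in S^b$ be rational, with $b\ge2$. For $t\in\mathbb R^b$, let $P(t)$ have the columns $H_jt$ for $j\le k$ and $t_ie_l-t_le_i$ for $i<l$. The linear map $t\mapsto P(t)$ is injective. For nonzero $t$ and $z$, we have $z^\top P(t)=0$ if and only if $z$ is parallel to $t$ and $z^\top H_jz=0$ for all $j$. Take $\mathcal P=\{P(t):t\in\mathbb R^b\}$ and $P_0=P(e_1)$. The resulting $L$ is rational and computable in polynomial time. By (5.2), $L\notin\mathbf Q_0$ exactly when the forms $H_j$ have a common nonzero zero. $\square$

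### 5.2. Stability results

Let $r_Q(X)=\|X-(X-L(X)-Q)_+\|$ be the natural residual, where $(\cdot)_+$ is the projection onto $S^n_+$. Its zero set is $\mathcal S(Q)$. As in Robinson's theorem [17], the conditions below are imposed at every $Q$. When $\mathcal S(Q)=\emptyset$, they mean that nearby problems are unsolvable and that $r_Q$ is bounded away from zero.

**Theorem 5.7.** *Let $L\in\mathcal L(S^n)$ be arbitrary. The following statements are equivalent:*

(a) *for every $Q\in S^n$ and $\delta>0$ there is $\varepsilon>0$ such that $\mathcal S(Q')\subseteq\mathcal S(Q)+\delta\mathbb B$ whenever $\|Q'-Q\|\le\varepsilon$;*

(b) *for every $Q\in S^n$ there are $c,\varepsilon>0$ and $\theta\in(0,1]$ such that $\mathcal S(Q')\subseteq\mathcal S(Q)+c\|Q'-Q\|^\theta\,\mathbb B$ whenever $\|Q'-Q\|\le\varepsilon$;*

(c) *for every $Q\in S^n$ there are $c,\varepsilon>0$ and $\theta\in(0,1]$ such that $\operatorname{dist}(X,\mathcal S(Q))\le c\,r_Q(X)^\theta$ for all $X\in S^n$ with $r_Q(X)\le\varepsilon$;*

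(d) *$\mathcal S_0$ contains no nonzero singular matrix.*

*Proof.* The implication (b)$\Rightarrow$(a) is immediate, and (a)$\Rightarrow$(d) is Proposition 3.5.

(b)$\Leftrightarrow$(c): The projection is nonexpansive, so
$$r_Q(X)\le\|Q'-Q\|\qquad\text{for }X\in\mathcal S(Q'). \tag{5.5}$$
Thus (c) implies (b). Conversely, put $\hat X=(X-L(X)-Q)_+$ and $R=X-\hat X$. Moreau's decomposition gives $\hat X\in\mathcal S(Q+L(R)-R)$. Since $\|R\|=r_Q(X)$, (b) implies (c).

(d)$\Rightarrow$(b): Fix $Q$. There are $\rho,\kappa>0$ such that
$$\|Q'-Q\|\le1,\quad X\in\mathcal S(Q'),\quad\|X\|\ge\rho\quad\Longrightarrow\quad\lambda_{\min}(X)\ge\kappa\|X\| .$$
Otherwise, normalizing an unbounded sequence of solutions would produce a singular matrix of norm one in $\mathcal S_0$.

Such a large solution $X$ is positive definite, so $L(X)+Q'=0$. If $Q\notin L(S^n)$, there are no large solutions for $Q'$ near $Q$. If $Q\in L(S^n)$, let $L^\dagger$ be the Moore–Penrose inverse and put $\tilde X=X+L^\dagger(Q'-Q)$. Then $L(\tilde X)+Q=0$, and $\tilde X\succ0$ once $\|L^\dagger\|\,\|Q'-Q\|<\kappa\rho$. Hence $\operatorname{dist}(X,\mathcal S(Q))\le\|L^\dagger\|\,\|Q'-Q\|$.

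It remains to treat the solutions in $\rho\mathbb B$. If $\mathcal S(Q)=\emptyset$, then $r_Q$ has a positive minimum on $\rho\mathbb B$, and by (5.5) there are none for $Q'$ near $Q$. Otherwise, $r_Q$ and $\operatorname{dist}(\cdot,\mathcal S(Q))$ are continuous semialgebraic functions with the same zeros. The Łojasiewicz inequality [1, Corollary 2.6.7] gives $\operatorname{dist}(X,\mathcal S(Q))\le c\,r_Q(X)^\theta$ on $\rho\mathbb B$, and (5.5) completes the proof. $\square$

**Remark 5.8.** Under (d), either $L\in\mathbf R_0$, or $\mathcal S_0$ is the ray of a positive definite matrix that spans $\operatorname{Ker}L$. Indeed, positive definite members of $\mathcal S_0$ lie in $\operatorname{Ker}L$, and a subspace of dimension at least two that contains a positive definite matrix also contains a nonzero singular member of $S^n_+$. Apart from this one case, the hypothesis $L\in\mathbf R_0$ of [9, Theorem 5.11(c)] is therefore necessary, even if only $Q$ is perturbed and only Hausdorff upper semicontinuity at every $Q$ is required.
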